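\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Universality of Scalar and Vector Networks,\\ Uniformly in the Number of Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universality theorems for rotation equivariant point cloud networks fix the number of points and let the network grow with it. For convolutional models such as Tensor Field Networks they also use representations of high order. We show that neither is needed. Tensor field convolutions and pointwise products, restricted to scalars and vectors, approximate every continuous equivariant scalar or vector function of a probability measure on a ball and a query point. Thus a single network of order one attains a prescribed accuracy on point clouds of all sizes. The order is optimal, since networks of order zero are not universal. The proof rests on a rigidity theorem: first moments of relative frames on the sphere determine a shape together with its symmetries.
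\end{abstract}

\section{Introduction}
Many networks for three-dimensional data store at each point a list of features that transform by irreducible representations of $\SO$. Tensor Field Networks (TFN) \citep{thomas} and their descendants \citep{cormorant,mace} update these features by convolutions and Clebsch--Gordan products. \citet{dymmaron} proved that TFN is universal when the order of the representations is unrestricted.

This guarantee is distant from the way such networks are used. The order is small in practice, often one, so that all features are scalars or vectors. Moreover, a point cloud is often a sample from a shape, and the same weights are applied to samples of different sizes. A theorem for each fixed size $n$ does not say whether one network can serve them all: a model could separate all finite clouds and still confuse two shapes that are limits of clouds. We settle both questions.

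\begin{Theorem*}[Simplification of Theorem~\ref{thm:main}]
Every continuous equivariant scalar or vector function on shapes can be approximated, simultaneously on point clouds of all sizes, by one network of TFN convolutions and pointwise products whose features and filters all have order at most one.
\end{Theorem*}

The difficulty is that a convolution is linear in the features of the neighbors. A point may hold a complete frame, but it cannot list its neighbors in that frame. It only receives sums over neighbors that lie at the same distance and look alike. Such sums do not determine their terms. We show that the remaining ambiguities cannot be assembled consistently on a sphere.

Our contributions are: (1) universality of convolutional networks at the smallest possible order, for scalar and vector outputs; (2) approximation with depth, width and weights independent of the number of points; (3) the underlying rigidity theorem for measures in $\RR^3$.

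\section{Previous work}
\textbf{High order representations.} The construction of \citet{dymmaron} expresses all equivariant polynomials, with an order that grows with the degree. \citet{hordan} showed that TFN with order and depth $O(n^2)$ separates all clouds of $n$ points. Separation can also be obtained by storing features on pairs of points \citep{dellerose,li}.

\textbf{Low order representations.} Networks of order zero see only distances. They fail to separate some non-congruent clouds, even when reflections are allowed \citep{pozdnyakov}. They do separate generic clouds \citep{li}, and vector features give generic separation on sparse graphs \citep{sverdlov}.

The closest work is that of \citet{dadm}, who constructed a complete architecture with vector features and deduced completeness of a modified steerable graph network of order one. Their messages are nonlinear functions of the coordinates of each neighbor in a local frame, so one frame reveals the whole cloud. Their approximation theorem is for invariant functions with $n$ fixed, and they leave equivariant functions open. We borrow their distinction between points that have a frame and balanced configurations in the sense of \citet{leech}. For convolutional networks, the case with frames is the hard one.

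\textbf{Networks on measures.} Treating all sizes at once through a measure and a query point is established for transformers, without rotational symmetry \citep{furuya}. Our treatment of continuous shapes uses arguments on uniformly distributed measures from \citet{christensen} and \citet{kp}.

\section{A framework for proving universality}\label{sec:framework}
\subsection{Mathematical setup}
An input is a pair $u=(\mu,x)$, where $\mu$ is a compactly supported probability measure on $\RR^3$ and $x\in\RR^3$. The $j$-th point of a cloud $X=(x_1,\dots,x_n)$ is the input $(\mu_X,x_j)$, where $\mu_X=\frac1n\sum_i\delta_{x_i}$. Let $\D_R$ be the set of inputs for which $x$ and the support of $\mu$ lie in the closed ball of radius $R$. It is compact for weak convergence of measures.

Rigid motions, by which we mean orientation preserving ones, act on inputs. A function on a set of inputs, with values in $\RR$ or $\RR^3$, is \emph{equivariant} if on any two inputs related by a rigid motion its values are equal, or respectively related by the rotational part of the motion.

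\textbf{Networks of order one.} Let $*$ denote any Clebsch--Gordan product between scalars and vectors whose result is a scalar or a vector: multiplication by a scalar, the inner product, or the cross product. A network starts with the constant feature $1$. Each layer keeps the existing features and adds new ones of three kinds.
\begin{enumerate}
\item \emph{Convolution:} $\int \Phi(x-y)*f(\mu,y)\,d\mu(y)$, where $\Phi(r)$ is $p(\|r\|^2)$ or $p(\|r\|^2)\,r$ for a polynomial $p$.
\item \emph{Self-interaction:} a linear combination of features of the same order.
\item \emph{Nonlinearity:} a pointwise product $f(\mu,x)*f'(\mu,x)$.
\end{enumerate}
On a cloud, the first two are the TFN layers with mean aggregation. The third is the Clebsch--Gordan nonlinearity of \citet{kondor}. Let $\Sc$ and $\V$ be the spaces of scalar and vector features of all such networks. They have countable dimension, and their elements are equivariant and continuous on each $\D_R$. We write $\V(u)=\{V(u):V\in\V\}$.

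\textbf{Proofs.} All proofs are in the appendices, grouped by section.

\subsection{Conditions for universality}
\begin{Definition}
The networks are \emph{separating} if any two inputs on which all scalar features agree are related by a rigid motion. They are \emph{spanning} if, for every $u$, the space $\V(u)$ contains each vector fixed by the rotational parts of all rigid motions that fix $u$.
\end{Definition}

\begin{Lemma}\label{lem:approx}
If the networks are separating and spanning, they approximate uniformly every continuous equivariant scalar or vector function on a compact set $K\subseteq\D_R$.
\end{Lemma}

\subsection{From networks to geometry}\label{sub:classes}
Let $\mu^1,\mu^2$ be measures with mean zero such that $\int s(\mu^i,y)\,d\mu^i(y)$ is independent of $i$ for every $s\in\Sc$. A point of $\RR^3$ is \emph{on side $i$} when its features are computed with $\mu^i$. Its \emph{color} is the list of its scalar features. A \emph{match} between two points of the same color, on either side, is a rotation that takes all vector features of the first to those of the second.

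\begin{Lemma}\label{lem:classes}
Any two points of the same color have a match, and it takes the first point to the second. The measures have the same distribution $\varpi$ of colors, and $\mu^i=\int\mu^i_c\,d\varpi(c)$ with $\mu^i_c$ a probability measure supported on color $c$. For almost every $c$ the following holds for all matches $\rho$, from $x$ on side $i$ to $x'$ on side $j$, all bounded Borel functions $h$, and all $V\in\V$:
\begin{equation}\label{eq:stable}
\int h(\ip{x'}{y})\,d\mu^j_c=\int h(\ip{x}{y})\,d\mu^i_c,\qquad
\int h(\ip{x'}{y})V\,d\mu^j_c=\rho\int h(\ip{x}{y})V\,d\mu^i_c .
\end{equation}
\end{Lemma}

The color of a point determines its norm. For each $c$ satisfying \eqref{eq:stable} and having nonzero norm, project the support of $\mu^i_c$ to the unit sphere and call the result a \emph{class}. A class has a copy on each side. A quantity is \emph{constant} on a class if it is the same at all points of both copies.

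Because of the cross product, there are only two kinds of nonzero points. At an \emph{axial} point all vector features are radial. At a \emph{framed} point $a$, three vector features form the columns of a rotation matrix $F_a$ whose last column is the direction of $a$. We choose these features once for each color. The match from $a$ to $a'$ is then $F_{a'}F_a^{-1}$.

\section{Rigidity of a single class}\label{sec:single}
Distances from now on are spherical. If framed points $a,b$ are at distance $\delta\in(0,\pi)$, their relative frame $q=F_a^{-1}F_b$ is specified by two unit complex numbers. These are the direction $z=e^{i\phi}$ of $b$ in the frame of $a$, and the direction $w=e^{i\psi}$ of $a$ in the frame of $b$. We write $q=(z,w)$, so that $q^{-1}=(w,z)$.

In a graph whose edges have length $\delta$, the \emph{star} $S(a)$ is the set of relative frames of the neighbors of $a$. Its $z$-coordinates are distinct. Knowing its size and its matrix sum is equivalent to knowing its \emph{moments}
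\[
|S(a)|,\qquad \sum z,\qquad \sum w,\qquad \sum zw,\qquad \sum z\bar w .
\]
Equation~\eqref{eq:stable} says that the moments are constant on a finite framed class, for each distance.

Moments do not determine a star. Our main device is to compare, along an edge $ab$, the star $S(a)$ with the inverted star $S(b)^{-1}$. They have the same moments and share the element $F_a^{-1}F_b$, so one unknown disappears. Call a triple \emph{flexible} if its $z$-coordinates are distinct, its $w$-coordinates are distinct, and
\begin{equation}\label{eq:flex}
\cot\frac{\phi_i-\phi_j}{2}\,\cot\frac{\psi_i-\psi_j}{2}=\lambda
\end{equation}
holds with the same $\lambda$ for its three pairs.

\begin{Lemma}\label{lem:stars}
Let $P\ne P'$ have equal moments, where $P$ has distinct $z$-coordinates and $P'$ has distinct $w$-coordinates. Then $|P|\ge3$. If $|P|=3$, then both triples are flexible, or $P$ has the form $\{(z,w),(-z,w),(z',-w)\}$. In a flexible triple, the gaps between consecutive $z$-coordinates are smaller than $\pi$.
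\end{Lemma}

For a finite framed class, let $\A^i$ be its set of frames on side $i$, and consider the finite group
\[
H=\{h\in\SO:\ \A^1h=\A^1\text{ and }\A^2h=\A^2\}.
\]
The cosets $F_aH$ divide each copy of the class into \emph{clusters}. The class is \emph{rigid} if each copy is a single cluster.

By a \emph{polyhedron} we mean the vertex set of a Platonic solid, a cuboctahedron or an icosidodecahedron. A \emph{regular set} is a polyhedron, a regular polygon on a great circle, an antipodal pair, or a single point.

\begin{prop}\label{prop:single}
A finite axial class is regular. A finite framed class is either rigid, or a polyhedron none of whose edges joins two points of the same cluster.
\end{prop}

\section{Universality with representations of order one}\label{sec:main}
One rigid class determines all other classes. If no class is rigid, the measure has rotational, polyhedral or dihedral symmetry of an explicit kind. Together these facts give the rigidity theorem.

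\begin{Theorem}\label{thm:rigid}
Let $\mu^1,\mu^2$ be as in Subsection~\ref{sub:classes}. After a rotation of side $2$ we have $\mu^1=\mu^2$, and this measure is invariant under a group $G\subseteq\SO$ such that:
\begin{enumerate}
\item[(a)] points of $\RR^3$ with the same color lie in the same $G$-orbit;
\item[(b)] for every $x\in\RR^3$, the vector features at $x$ span the vectors fixed by the stabilizer $G_x$.
\end{enumerate}
\end{Theorem}

Part (a) gives separation and part (b) gives spanning. We arrive at our main result.

\begin{Theorem}\label{thm:main}
Let $W=\RR$ or $W=\RR^3$, and let $\epsilon>0$.
\begin{enumerate}
\item For every continuous equivariant $F:\D_R\to W$ there is a network $f$ of order one with $\|f-F\|<\epsilon$ on $\D_R$. In particular, $f$ has error below $\epsilon$ at every point of every cloud in the ball, whatever its size.
\item For each $n$, every continuous map $\RR^{3\times n}\to W^n$ that is equivariant to rigid motions and permutations is approximated uniformly on compact sets by networks of order one.
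\end{enumerate}
\end{Theorem}

Both statements fail at order zero, already for $W=\RR$ and reflection invariant targets, by the examples of \citet{pozdnyakov}.

\section{Conclusion}
Scalars and vectors suffice for the universality of convolutional equivariant networks, and the network need not depend on the number of points. The proof gives no bound on depth or width in terms of the accuracy, and higher orders may well reduce both. It also uses interactions between all pairs of points and the pointwise cross product. Quantitative bounds, and models without the cross product, remain to be studied.

\appendix
\section{Notation and plane graphs}
Edges are shortest arcs on the sphere. An edge $ab$ of length $\delta<\pi$ in a finite set $Z$ is \emph{clear} if no point of $Z$ is at distance less than $\delta$ from both ends. These are the edges of the relative neighborhood graph \citep{toussaint}. We use four elementary facts.

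\textbf{(G1)} For any partition of $Z$, the shortest edges between different parts are clear. Clear edges form a plane graph. Indeed, the closed cap with diameter $ab$ contains no other point, so $\ip{a+b}{\cdot}$ has a positive maximum on $Z$, attained only at $a$ and $b$. If two clear edges crossed, the ray through the crossing would meet both chords. The functional of the chord met first would then reach its maximum on the other chord.

\textbf{(G2)} By Euler's formula, a regular plane graph has degree at most five. In degree four it has a triangular face, and in degree five some vertex lies on at least four triangular faces. A bipartite plane graph with degrees $m,m'$ on its two parts satisfies $1/m+1/m'>1/2$. If $m=m'=3$, it has a $4$-cycle.

\textbf{(G3)} Let $\alpha$ be the angle of the equilateral triangle of side $\delta$. Then $\sin(\alpha/2)=1/(2\cos(\delta/2))$, so $\alpha>\pi/3$, and $\alpha\le\pi/2$ exactly when $\delta\le\pi/2$. A triangle of clear edges of length at most $\pi/2$ contains no further point. If $\delta\le\pi/2$ is the minimum distance in $Z$, consecutive edges of length $\delta$ at a vertex form an angle at least $\alpha$, with equality exactly at triangular faces.

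\textbf{(G4)} Suppose $m\alpha<2\pi$. Among $m$ unit complex numbers with gaps at least $\alpha$, the value $|\sum z|$ is maximal only for \emph{fans}, in which $m-1$ gaps equal $\alpha$. To see this, maximize $\operatorname{Re}\sum z$. Each maximal chain of points separated by gaps $\alpha$ can be rotated slightly, and its sum is a positive multiple of its central direction. So each chain is centered at $1$, and there is only one chain.

\section{Proofs for Section~\ref{sec:framework}}
\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The algebra $\Sc$ contains the constants, and an invariant function is constant on each set that $\Sc$ fails to separate. The Stone--Weierstrass theorem gives the scalar case.

Let $F$ be vector valued. For each $u\in K$, spanning gives $V_u\in\V$ with $V_u(u)=F(u)$. The function $\eta_u=\max(0,\epsilon-\|F-V_u\|)$ is continuous, invariant and positive at $u$. Finitely many of these have a positive sum on $K$. Dividing by that sum gives invariant functions $\tilde\eta_u$ with $\|F-\sum\tilde\eta_uV_u\|\le\epsilon$. Now approximate each $\tilde\eta_u$ by an element of $\Sc$.
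\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
At points of equal color, the vector features have equal inner products and determinants, so a match exists. The position $x=\int(x-y)\,d\mu^i(y)$ is one of these features.

Using a countable basis of $\Sc$, the color is a continuous map into $\RR^{\mathbb N}$. The two color distributions have compact support and the same moments, so they coincide. Disintegrate $\mu^i$ over this map.

Since $2\ip xy=\|x\|^2+\|y\|^2-\|x-y\|^2$, the expression $\int\ip xy^k\,s\,V\,d\mu^i(y)$ is a feature for all $k\ge0$, $s\in\Sc$ and $V\in\V$. Fix a match and take $h(t)=t^k$. The difference of the two sides of the second identity in \eqref{eq:stable}, as a function of $c$, is orthogonal to $\Sc$ in $L^2(\varpi)$. It therefore vanishes almost everywhere. The first identity is treated in the same way.

Discard the null sets arising from all $k$, a basis of $\V$, and a countable dense set of triples $(x,x',\rho)$ with $\rho$ a match. For each remaining $c$, continuity gives the identities for all matches. Finally, compactly supported measures are determined by their moments, so the identities hold for all $h$.
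\end{proof}

By \eqref{eq:stable}, all points of a class have the same distribution of distances to any given class. Two classes are therefore equal or disjoint. If $\mu_c^i$ has an atom, both copies of the class are finite, have the same size, and carry the uniform measure.

\section{Proofs for Section~\ref{sec:single}}
\subsection{Stars with at most three elements}
The rotation $(z,w)$ is $R_\phi J_\delta R_{-\psi}$, where $R_\phi$ is the rotation about $e_3$ and $J_\delta$ is the half-turn about $(\sin\frac\delta2,0,\cos\frac\delta2)$. In suitable orthonormal coordinates on the quaternions, it is represented by
\[
\hat q=\pm\big(\cos\tfrac\delta2\,e^{i(\phi-\psi)/2},\ \sin\tfrac\delta2\,e^{i(\phi+\psi)/2}\big)\in\mathbb C^2=\RR^4 .
\]
The size and matrix sum of a star are equivalent to $Q=\sum\hat q\hat q^{\,T}$, and hence to its moments. The points $\hat q$ form a smooth quadric $T=0$ in real projective $3$-space. Its lines are $z=\mathrm{const}$ and $w=\mathrm{const}$. With $T$ suitably scaled,
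\begin{equation}\label{eq:forms}
T(\hat q,\hat q')=\sin\tfrac{\phi-\phi'}2\sin\tfrac{\psi-\psi'}2,\qquad
\ip{\hat q}{\hat q'}=\cos\tfrac{\phi-\phi'}2\cos\tfrac{\psi-\psi'}2+\cos\delta\;T(\hat q,\hat q').
\end{equation}
Thus \eqref{eq:flex} says that the triple is orthonormal for the form $B_\lambda=\ip\cdot\cdot-(\lambda+\cos\delta)T$.

\begin{proof}[Proof of Lemma~\ref{lem:stars}]
A single element is determined by its moments. For pairs, the moments give the real $2\times2$ matrix $\sum z\otimes w$. If $\sum z\neq0$, this sum determines the two $z$-coordinates. They are linearly independent over $\RR$, so the matrix determines the $w$-coordinates. If $\sum z=0$, then $z\otimes(w_1-w_2)=z'\otimes(w_1'-w_2')\ne0$, and together with $\sum w$ this gives $P=P'$.

Two triples with the same $Q$ span the same subspace $\Pi$. If $\dim\Pi=2$, it is a line of the quadric, which contradicts one of the distinctness assumptions. So $\dim\Pi=3$, and both triples are orthonormal bases of $\Pi$ for the form $Q^{-1}$. In particular they share at most one point.

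Suppose $\Pi$ cuts the quadric in a smooth conic. Distinct points of this conic differ in both coordinates. The quadratic form $\ip\cdot\cdot-Q^{-1}$ vanishes on at least five of its points, so it is a multiple of $T$ on $\Pi$. Both triples are then flexible.

Otherwise the section is $\{z=z_0\}\cup\{w=w_0\}$, and
\[
P=\{(z_1,w_0),(z_2,w_0),(z_0,w_3)\},\qquad P'=\{(z_0,w_1),(z_0,w_2),(z_3,w_0)\}.
\]
Here $z_1+z_2=z_0+z_3$ and $z_1,z_2\ne z_0$, which forces both sums to vanish. Likewise $w_0+w_3=0$. This is the stated form of $P$.

Now let a triple be flexible. If $\lambda=0$, each pair is opposite in some coordinate. Two pairs use the same coordinate, contradicting distinctness. So $\lambda\ne0$. Let $k_1,k_2,k_3$ be the cotangents of the half-gaps between the $z$-coordinates. The half-gaps are the angles of a Euclidean triangle, so $\sum k_i>0$ and $\sum_{i<j}k_ik_j=1$. The numbers $\lambda/k_i$ satisfy the latter identity too, being cotangents of angles whose sum is a multiple of $\pi$. Hence $k_1k_2k_3=\lambda^2\sum k_i>0$, and all half-gaps are acute.
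\end{proof}

\begin{Lemma}\label{lem:cube}
Let $K$ be a connected cubic graph of clear edges of length $\delta$ in a finite framed set $Z$. Suppose its stars are flexible and $S(b)=S(a)^{-1}$ along every edge. Then in suitable orthonormal coordinates its vertex set is $Ux\cup Uy$, where $U$ is the group of diagonal rotations, $|Ux|=|Uy|=4$, edges join $Ux$ to $Uy$, and $x_iy_i=-\cos\delta$ for $i=1,2,3$. If $\delta\le\pi/2$, then $\delta<\pi/2$ and $Z$ has no other points.
\end{Lemma}
\begin{proof}
Let $P=\{q_1,q_2,q_3\}$ be one star. We first find a $4$-cycle. If $K$ is bipartite, use (G2). Otherwise every star equals $P=P^{-1}$, and there are two cases.

If $z=w$ for all three elements, \eqref{eq:flex} makes all angles $2\pi/3$. The boundary of a face runs cyclically through the three elements, and has fewer than six sides by Gauss--Bonnet. So $K$ is the tetrahedral graph, which has a $4$-cycle.

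In the other case $q_2=q_1^{-1}$ and $q_3=q_3^{-1}$. Let $\theta$ be the gap between $z_1$ and $z_2$, let $k=\cot(\theta/2)$, and let $k_1,k_2$ correspond to the other gaps. Then \eqref{eq:flex} gives $k^2=k_1k_2$. So $1=k^2+k(k_1+k_2)\ge3k^2$, that is, $\theta\ge2\pi/3$. The corners of a face containing a $q_3$-edge alternate between the other two gaps. If it has $2j$ sides, Gauss--Bonnet gives $j\theta<2\pi$, so $j=2$.

The $4$-cycle gives $q_iq_j^{-1}q_kq_l^{-1}=1$ with cyclically consecutive indices distinct. There are only three indices, so after permuting and inverting the relation we may assume $i=k$. Then $\pm\hat q_l=2\ip{\hat q_i}{\hat q_j}\hat q_i-\hat q_j$. The triple is linearly independent, so $l=j$ and $\ip{\hat q_i}{\hat q_j}=0$. By \eqref{eq:forms}, $\lambda=-\cos\delta$, and all three quaternions are orthogonal.

The rotations $q_iq_j^{-1}$ therefore form a Klein four-group, and $P$ lies in one of its cosets. This gives the vertex set $Ux\cup Uy$. Choose $y$ to be the point of its orbit that is not adjacent to $x$. The three edges at $x$ give $2x_iy_i-\ip xy=\cos\delta$, whence $x_iy_i=-\cos\delta$.

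Each of $x,y$ has at most one zero coordinate, so $\delta\ne\pi/2$. For $\delta<\pi/2$ the faces are six rhombi centered at $\pm e_i$. Their diagonals cut the sphere into right triangles with legs shorter than $\delta$ and an edge of $K$ as hypotenuse. A further point of $Z$ would lie in one of these, and its hypotenuse would not be clear.
\end{proof}

\begin{Lemma}\label{lem:three}
Consider on both sides an $m$-regular graph of clear edges of length $\delta$, with $1\le m\le3$, either on one framed set or bipartite between two. Suppose the moments of the stars are constant on each set. Then the stars are constant on each set, or $m=3$ and Lemma~\ref{lem:cube} applies to every component.
\end{Lemma}
\begin{proof}
Summing over all edges shows that $S(a)$ and $S(b)^{-1}$ have equal moments when $a,b$ are adjacent. Remove their common element. Lemma~\ref{lem:stars} then gives $S(b)=S(a)^{-1}$. In particular, every star has distinct $w$-coordinates. If the stars are not constant, each differs from another with the same moments, so all are flexible triples by Lemma~\ref{lem:stars}.
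\end{proof}

\subsection{Axial classes}
The next lemma follows the method of \citet{leech}.

\begin{Lemma}\label{lem:balanced}
Let $C$ be a finite subset of the sphere with minimum distance $\delta<\pi$. Suppose each point has $m$ neighbors at distance $\delta$, whose directions sum to zero. Then $C$ is a regular polygon on a great circle or a polyhedron.
\end{Lemma}
\begin{proof}
We have $2\le m\le5$. If $m=2$, the components are disjoint great circles, so there is one. If $m=3$, all angles are $2\pi/3$, and a component is a tetrahedron, cube or dodecahedron. Every point of the sphere is closer than $\delta$ to one of its vertices, so there is no other component. If $m=5$, some vertex has four gaps $\alpha$ by (G2). Its directions sum to zero only if $5\alpha=2\pi$, which gives the icosahedron.

If $m=4$, the directions come in opposite pairs, and the graph is an arrangement of great circles. All angles lie between $\alpha$ and $\beta=\pi-\alpha<2\pi/3$, so the faces are convex with at most five sides. Take a triangular face. A face sharing an edge with it has two consecutive angles $\beta$. If it is a triangle or a rhombus, it is regular.

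Suppose it is a pentagon. Extend two sides of the triangle, beyond the shared edge, to length $2\delta$. They end at two vertices of the pentagon that have a common neighbor, where the angle is at most $\beta$. Hence
\[
\sin2\delta\,\sin(\alpha/2)\le\sin\delta\,\sin(\beta/2).
\]
This reads $2\cos\delta\le\sqrt{1+2\cos\delta}$, or $\delta\ge\pi/5$. It follows that $\sin(\beta/2)\le\cos(\pi/5)/\cos(\delta/2)$. Thus no angle exceeds that of the regular pentagon of side $\delta$. By Cauchy's arm lemma (opening the angles of a convex chain, keeping it convex, strictly increases the distance between its ends), the pentagon is regular.

The faces adjacent to this regular face have an angle $\alpha$, so they are triangles. Repeating the argument gives the octahedron, cuboctahedron or icosidodecahedron.
\end{proof}

At an axial point $a$, every rotation about $a$ is a match from $a$ to itself. By \eqref{eq:stable}, the directions from $a$ to the points of a finite class at any given distance in $(0,\pi)$ sum to zero. Lemma~\ref{lem:balanced} proves the first part of Proposition~\ref{prop:single}.

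\subsection{Framed classes}
We prove the second part of Proposition~\ref{prop:single}. Let $C$ be a finite framed class that is not rigid. The relative frames within the cluster of any point are exactly the elements of $H$. So the stars formed by edges of a given length between different clusters have constant moments. We repeatedly use the following observation.
\begin{quote}
$(*)$ No rotation belongs to all these stars on both sides, since it would lie in $H$.
\end{quote}
The number of points at distance $\pi$ is constant, so either $C\cap-C=\emptyset$ or $C=-C$.

\paragraph{Case 1: $C\cap-C=\emptyset$.}
Let $Z=C\cup-C$. Give $-a$ the frame $F_a\operatorname{diag}(1,-1,-1)$ and put it in the cluster of $a$. The shortest edges between clusters of $Z$ have length $\delta\le\pi/2$.

Suppose none of them joins $C$ to $-C$. They form a disconnected regular plane graph, of degree at least three by Lemma~\ref{lem:three} and $(*)$. Choose an innermost component, so that all other components lie in one of its faces. The shortest edges between $C$ and $-C$ are clear and reach every point. Hence every vertex of the chosen component lies on that face. But an outerplanar graph has a vertex of degree at most two, a contradiction.

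So some of the shortest edges between clusters join $C$ to $-C$. These form a regular bipartite graph with constant moments, of degree at most three by (G2). By $(*)$ and Lemmas~\ref{lem:three} and~\ref{lem:cube}, its degree is three, $C=Ux$ and $-C=Uy$. Thus $x_i^2=|x_iy_i|$ is independent of $i$. The class is a regular tetrahedron whose edges all join different clusters.

\paragraph{Case 2: $C=-C$.}
The relative frame of $-a$ is constant, so $a$ and $-a$ lie in the same cluster. Let $\Gamma$ be the graph of shortest edges between clusters. Let $\delta\le\pi/2$ be their length, $m$ the degree, and $\sigma=\sum z$. By $(*)$ and Lemma~\ref{lem:three}, $3\le m\le5$. If $m=3$, then $C=Ux\cup Uy$. No coordinate of $x$ vanishes, so $-x\in Uy$, and $\Gamma$ is the edge graph of a regular cube.

Let $m\ge4$. If some pair within a cluster is at distance at most $\delta$, the closest such pairs are clear, and we may add them to $\Gamma$. By (G2), $m=4$ and the added edges form a perfect matching. We call this the \emph{paired} case. In the \emph{unpaired} case, $\Gamma$ is the graph of all closest pairs in $C$.

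In the unpaired case no star can be a fan with $m\alpha<2\pi$. Otherwise, by (G4), the directions of every star would form the same fan, centered at $\sigma$. Each vertex would have exactly one corner that is not in a triangular face. The edge having this corner on its left reaches a vertex having such a corner on its right. The relative frame of this edge would be constant, contrary to $(*)$. If $m=5$, then (G2) now forces $5\alpha=2\pi$, and $\Gamma$ is the edge graph of an icosahedron.

Let $m=4$ and $\sigma=0$. The unpaired case is settled by Lemma~\ref{lem:balanced}. In the paired case, $\Gamma$ is an arrangement of great circles with at least twelve vertices, so $\delta<\pi/2$. Let $\alpha_0\le\alpha$ and $\beta_0$ be the apex and base angles of a triangle made of a matching edge and two edges of $\Gamma$. Take a vertex on at least four triangular faces. Its gaps in $\Gamma$ are $\theta,\pi-\theta,\theta,\pi-\theta$, and the matching edge splits one of them, say the last. Two adjacent unsplit gaps cannot both belong to triangles, because $\alpha<\pi/2$. So both halves of the split gap and both gaps $\theta$ belong to triangles. Then $\pi=\theta+2\beta_0\ge\alpha_0+2\beta_0>\pi$, a contradiction.

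It remains to exclude $m=4$ with $\sigma\ne0$. Turning all frames by one angle, we assume $\sigma>0$.

\emph{Step 1: every star has distinct $w$-coordinates.} Suppose $w_1=w_2$ in $S(a)$. Then $S(a)\ne S(b)^{-1}$ for each neighbor $b$, so Lemma~\ref{lem:stars} applies to every triple in $S(a)$. The triples $123$ and $124$ give $z_2=-z_1$ and $w_3=w_4=-w_1$. The triple $134$ then gives $z_4=-z_3$. This contradicts $\sigma\ne0$.

\emph{Step 2: $S(b)=S(a)^{-1}$ along every edge.} Call an element of a star, or of an inverted star, a \emph{pole} if the other three form a flexible triple. By Lemma~\ref{lem:stars} and Step~1, the identity can fail along $ab$ only if $F_a^{-1}F_b$ is a pole of both $S(a)$ and $S(b)^{-1}$.

No star has exactly one pole. Otherwise, following the edges that are not poles from its vertex gives a cubic graph as in Lemma~\ref{lem:cube}. As above, $C$ would be a regular cube of edge length $\delta$, which contradicts $m=4$.

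Suppose that $S=S(a)$ differs from $S'=S(b)^{-1}$. Each then has at least two poles. Let $q_1,q_2$ be poles of $S$. The triples $134$ and $234$ share a pair, so they are orthonormal for the same $B_\lambda$. Since $\hat q_1\ne\pm\hat q_2$, they span different subspaces. Hence $Q$ is invertible, and $S,S'$ are orthonormal bases for $Q^{-1}$.

For each pole $q$ of $S$ or $S'$, the form $N=\ip\cdot\cdot-Q^{-1}$ is a multiple of $T$ on the $Q^{-1}$-orthogonal complement of $\hat q$. Distinct poles thus give distinct smooth conics of the quadric on which $N$ vanishes. If there were three, $N$ would vanish at three points of a general line of the quadric, and so $N$ would be a multiple of $T$. All four triples in $S$ would be flexible. This contradicts the last part of Lemma~\ref{lem:stars}, since among four directions some three leave a gap of at least $\pi$. Therefore $S$ and $S'$ share two poles. Lemma~\ref{lem:stars}, applied to the remaining pairs, gives $S=S'$.

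\emph{Step 3: each side is homogeneous.} Every component of $\Gamma$ contains a triangle. By Step~2, its stars all equal one set $S=S^{-1}$. Its frames therefore form an orbit of a finite rotation group, which acts simply transitively on its vertices and preserves its edges. This group is not cyclic, since a plane graph with vertices on a circle is outerplanar. A finite rotation group preserving an open disc is cyclic, so no face is preserved and each face has area at most $2\pi$. Two components would each lie in a face of the other. These two open faces would overlap and cover the sphere, which is impossible. So $\Gamma$ is connected.

Let $g$ be the element of the group with $ga=-a$. Then $-g$ is a reflection that fixes $a$ and preserves $\Gamma$, and the matching if there is one. As $\sigma>0$, it acts on directions at $a$ by $z\mapsto\bar z$.

\emph{Step 4: comparing the sides.} Let $t\ge1$ be the number of faces at a vertex that are bounded by three edges of $\Gamma$. In the unpaired case $t\le2$, because fans are excluded and $\sigma\neq0$.

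In the paired case $t=2$. Indeed, number the five corners at a vertex starting from the matching edge. At least four belong to triangles, and by the reflection these include corners $1,2,4,5$. A triangle containing a matching edge has two base corners and one apex. Each vertex has two base corners, hence one apex corner, and by the reflection this is corner $3$.

A triangle with trivial stabilizer would contribute three corners at each vertex. So each of the $t$ triangles has a stabilizer of order three. If its bisector has direction $\theta$, it contributes to $S$ the two elements
\[
\big(e^{i(\theta\pm\alpha/2)},\,e^{i(\theta\mp\alpha/2)}\big).
\]

If $t=2$, these are four different elements. The bisectors cannot be $0$ and $\pi$, since $\sigma\ne0$. They are therefore $\pm\theta$, where $\sigma=4\cos(\alpha/2)\cos\theta$. Thus $\sigma$ determines $S$, and $\sum z\bar w=4\cos\alpha$.

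If $t=1$, the bisector is $0$ or $\pi$. The other two directions are conjugate and more than $\alpha$ apart, so $\sigma>0$ forces $\theta=0$. This determines two elements of $S$. The other two are involutions or are inverse to each other. They contribute either $2$ or less than $2\cos\alpha$ to $\sum z\bar w$, so $\sum z\bar w\ne4\cos\alpha$.

Hence $t$ is the same on both sides, and the stars of the two sides share an element. This contradicts $(*)$ and completes the proof of Proposition~\ref{prop:single}. \qed

\section{Proofs for Section~\ref{sec:main}}
We prove Theorem~\ref{thm:rigid} in three cases: some class is rigid; all classes are finite and none is rigid; some class is infinite. If there are no classes, both measures are $\delta_0$ and we take $G=\SO$. Since $x$ is a vector feature, (b) needs proof only when $x=0$ or $G_x$ is trivial.

\subsection{Some class is rigid}
Let $C$ be rigid. Rotate side $2$ so that $\A^1=\A^2=GF$, where $F$ is a frame and $G=FHF^{-1}$.

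For a unit vector $y$, let $\varepsilon$ be its distance to $C$ and $m$ its number of nearest points in $C$. Put
\[
W(y)=\{F_a^{-1}y:\ a\in C\text{ is nearest to }y\}.
\]
This is the set of points of $F^{-1}Gy$ at distance $\varepsilon$ from $e_3$, and $m=|G_y|\,|W(y)|$. By \eqref{eq:stable}, the color of a point with direction $y$ determines $\varepsilon$, $m$ and the mean of $W(y)$. For $0<\varepsilon<\pi$, arcs of length $\varepsilon$ to nearest points of $C$ form a plane graph, because they are radii within Voronoi cells. Applying (G2) to $C$ and $Gy$ gives $|W(y)|\le3$.

\emph{Proof of (a).} Suppose $y,y'$ lie in different orbits and have the same data. Then $W(y)$ and $W(y')$ are disjoint subsets of a circle with the same mean, so each has at least two points. The plane graph between $C$ and $Gy\cup Gy'$ has degrees $|W(y)|+|W(y')|\ge4$ and $m$. So $m\le3$. If $m=3$, the first degree is six, contrary to (G2). Thus $m=2$, and each of the two sets consists of opposite points of the circle. In the quotient $S^2/G$, which is a sphere, the arcs to $Gy$ and the arcs to $Gy'$ become two simple closed curves. They meet only at the image of $C$ and cross there. This contradicts the Jordan curve theorem.

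\emph{Equality of the measures.} By (a), both copies of any class $C'$ lie in one orbit $Gy$. For $a\in C$, the points of $C'$ at distance $\varepsilon$, written in the frame $F_a$, form a nonempty subset of $W(y)$ with constant size and sum. As $|W(y)|\le3$, this subset is constant. So each copy of $C'$ is the whole orbit, with the uniform measure. Hence $\mu^1=\mu^2$, and this measure is $G$-invariant.

\emph{Proof of (b).} By \eqref{eq:stable}, a sum of vector features over the points of $C$ at a given distance from $x$ is fixed by all matches from $x$ to itself. It therefore lies in the span of the vector features at $x$. At $x=0$, the columns of $\sum_{a\in C}F_a$ span the vectors fixed by $G$.

Now suppose $x\ne0$ is axial and its direction $y$ has trivial stabilizer. The $m\le3$ frames nearest to $y$ have a sum with range in $\RR y$, so $m\ge2$. In any frame at $y$, this says $\sum z=\sum zw=\sum z\bar w=0$. The only real linear relations among two or three unit vectors with sum zero have equal coefficients. So all $w$-coordinates are equal, contradicting $|W(y)|=m$.

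\subsection{All classes are finite and none is rigid}
By Proposition~\ref{prop:single} all classes are regular. The two copies of a class are congruent, since they have the same distances.

\begin{Lemma}\label{lem:cross}
Let $C,C'$ be disjoint classes at distance less than $\pi$. The directions from any $a\in C$ to its nearest points in $C'$ sum to zero.
\end{Lemma}
\begin{proof}
Suppose not. Then $C$ is framed, so it is a polyhedron with no edge inside a cluster. Let $m$ be the number of nearest points. If $m\ge3$, they form a regular polygon centered at $a$, and their directions sum to zero. So $m\le2$. Their sum determines them as $F_ay_i$, $i\le m$, with constant $y_i$. Label the arc from $a$ to $F_ay_i$ by $i$.

\emph{Suppose $C'$ is axial.} The directions $z$ from $b\in C'$ to its nearest points in $C$ sum to zero. So $b$ is an edge midpoint or a face center of $C$. The frame at each nearest point is determined by $b$ and the label. If $m=1$, passing to the next nearest point around $b$ therefore has a constant relative frame. This puts an edge inside a cluster.

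If $m=2$, the sum of the vectors $F_a^{-1}b$ over the nearest points is constant in $b$, so the two labels occur equally often at each $b$. Since $\sum z=\sum zw=0$ at $b$, the directions with each label sum to zero. Faces have at most five sides, so the face is a square with alternating labels. Passing from label $1$ to the next point again has a constant relative frame, a contradiction.

\emph{Suppose $C'$ is framed.} The first paragraph of the proof of Lemma~\ref{lem:stars} shows that the relative frames $R_i$ along the labeled arcs are constant. The star at $b\in C'$ is a subset of $\{R_i^{-1}\}$ with constant moments, so it is the whole set. If $m=2$, then $R_1R_2^{-1}\in H$ joins the two points of $C$ nearest to $b$. They are the ends of an edge, a contradiction.

So $m=1$, and the frames of $C'$ are $F_aR_1$. This bijection takes clusters to clusters, and we merge corresponding ones. The partner $b$ of $a$ is closer to some neighbor $a'$ of $a$ than the edge length of $C$. For the tetrahedron, this holds because the inner products $\ip b{a'}$ have mean $-\ip ba/3>-1/3$. For the other polyhedra, $b$ lies in a triangle spanned by $a$, the midpoint of an edge $aa'$, and a face center. The last two are closer to $a'$ than $a$ is, and the edge length is at most $\pi/2$, so the claim follows by convexity. The same holds with $C$ and $C'$ exchanged.

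Consequently the shortest edges between merged clusters all join $C$ to $C'$. They form a regular bipartite graph of degree at most three with constant moments. A relative frame $q$ common to all stars on $C$ would give $qR_1^{-1}\in H$, which is impossible. By Lemma~\ref{lem:three}, Lemma~\ref{lem:cube} applies. It gives $C=Ux$ and $C'=Uy$; if the edges are longer than $\pi/2$, this holds because both polyhedra are then tetrahedra. These regular tetrahedra satisfy $y=-x$, so they are dual. But then $m=3$, a contradiction.
\end{proof}

We now describe the classes. If one is a single point $p$, Lemma~\ref{lem:cross} shows that every class is $\{p\}$ or $\{-p\}$. We treat this case, and the case where all classes are the same antipodal pair, in the next subsection. In the remaining cases we choose reference classes, align their two copies, and let $\hat G$ be their group of orthogonal symmetries. Put $G=\hat G\cap\SO$.

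\emph{Some class is a polyhedron.} Take it as the reference $C$, avoiding the octahedron if possible. By Lemma~\ref{lem:cross}, a class $C'\ne C$ consists of edge midpoints, or of centers of faces of one size. So it lies in one $G$-orbit. At each vertex of $C$ it selects, from the nearest points of that orbit, a nonempty subset of constant size whose directions sum to zero. A proper subset must be an opposite pair out of four. For edges, this would cover the vertices by disjoint great circles, which is impossible. For faces, $C$ would be an octahedron and $C'$ a tetrahedron, contrary to our choice. So $C'$ is the whole orbit.

\emph{Otherwise, some class is a polygon.} Take it as the reference. By Lemma~\ref{lem:cross}, any other class consists of both poles or of all midpoints of its arcs.

\emph{Otherwise, all classes are antipodal pairs.} They are equal or orthogonal by Lemma~\ref{lem:cross}. Take two orthogonal ones as references, so that $\hat G$ is the group of coordinate sign changes.

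In each case, every class is a $G$-orbit and $\hat G$ is a finite reflection group. It remains to prove (a) and (b), since (a) then gives $\mu^1=\mu^2$.

Let $\mathcal P$ be the algebra generated by $\|x\|^2$ and the polynomials $\sum_{a\in C}\ip xa^k$, for reference classes $C$. By \eqref{eq:stable}, a match $\rho$ from $x$ to $x'$ satisfies
\begin{equation}\label{eq:potential}
p(x')=p(x),\qquad \nabla p(x')=\rho\nabla p(x)\qquad(p\in\mathcal P).
\end{equation}
We claim that $\mathcal P$ contains all $\hat G$-invariant polynomials. For two orthogonal pairs this is immediate. For a regular $k$-gon, the sums of degrees $2$ and $k$ supply the generators $x_1^2+x_2^2$ and $\operatorname{Re}(x_1+ix_2)^k$.

For the tetrahedral, octahedral and icosahedral reflection groups, the invariants are freely generated by $\|x\|^2$ and two polynomials of degrees $(d_1,d_2)=(3,4)$, $(4,6)$ and $(6,10)$, respectively \citep[Chapter 3]{humphreys}. Since $d_1$ does not divide $d_2$, any nonzero invariant harmonic polynomials of these degrees can serve. The mean over $a\in C$ of the Legendre polynomial $P_d(\ip xa)$ extends from the sphere to an invariant harmonic polynomial in $\mathcal P$. The table shows that it is nonzero. It is evaluated at a vertex of the tetrahedron, octahedron or icosahedron with the same group.
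\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|ccc|ccc}
&\text{tetra.}&\text{octa.}&\text{cube}&\text{cubocta.}&\text{icosa.}&\text{dodeca.}&\text{icosidodeca.}\\\hline
d_1&\frac59&\frac7{12}&-\frac7{18}&-\frac7{48}&\frac{11}{25}&-\frac{11}{45}&-\frac{11}{80}\\
d_2&\frac7{27}&\frac18&\frac29&-\frac{13}{64}&\frac{247}{1875}&\frac{247}{1215}&-\frac{247}{1920}
\end{array}
\]

For a finite group, interpolation and averaging show that invariant polynomials separate orbits, and that their gradients at $x$ span the fixed space of the stabilizer of $x$. So points of the same color satisfy $x'=gx$ with $g\in\hat G$. If $\hat G_x$ is trivial, \eqref{eq:potential} gives $g=\rho\in G$. Otherwise $\hat G_x$ contains a reflection, and again $x'\in Gx$. This proves (a).

By \eqref{eq:potential}, the gradients lie in the span of the vector features. If $G_x$ is trivial, $\hat G_x$ fixes at least a plane, so $x$ is framed. Finally, $G$ fixes no nonzero vector. This proves (b).

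\subsection{Some class is infinite}
Let $C$ be a copy of an infinite class and $\nu$ its measure. All points of $C$ have the same distribution of distances under $\nu$. Conversely, any point with this distribution lies in the support $C$. Thus $C$ is a real algebraic set, and $\nu$ has no atoms.

If $C=S^2$, the moments $\int\ip xy^k\,d\mu_c^i(y)$ are constant on the sphere for every class. So every class on this side is uniform on the sphere, and the other side has the same distance distributions and is uniform too. We take $G=\SO$.

Otherwise $C$ consists of finitely many smooth arcs and their endpoints. Let $f(r)$ be the common mass of balls of Euclidean radius $r$ centered in $C$. Integrating along a smooth arc $I$ and applying Fubini's theorem gives
\[
\frac{f(r)}{2r}\longrightarrow\frac{\nu(I)}{\operatorname{length}(I)}\qquad(r\to0).
\]
Hence $\nu$ is a multiple of length, and each point of $C$ has exactly two half-branches. The length in a ball about a smooth point of curvature $\kappa$ is $2r+\kappa^2r^3/12+o(r^3)$. So $\kappa$ is constant, and $C$ is a disjoint union of congruent circles.

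If there are several circles, the distance from a point to the union of the other circles is determined by $f$, so it is constant. Each circle thus has infinitely many points at one distance from a nearest other circle, and these two circles are parallel. A third circle cannot lie between them, where it would be nearer, and does not fit inside either polar cap. So $C$ is one circle, or two circles symmetric about the equator. Its two copies are congruent, and we align their axes.

All points of any other class are at one distance from $C$, so they lie on finitely many parallels. If that class is infinite, it has the form just described, with the same axis. If it is finite, one of its points is nearest to infinitely many points of $C$ and so is a pole. Its other points have the same distribution of distances to $C$, so they are poles too.

Thus both measures are invariant under rotations about the axis. This is also true in the two collinear cases left over from the previous subsection, and we now treat all of these together. Let $t$ be the height of a unit vector. Harmonic components of the moments of a class give functions satisfying \eqref{eq:potential}.

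If some class has nonzero mean, align its two copies and let $G$ be the group of rotations about the axis. The first moment gives the height and, as its gradient, the axis vector. This proves (a) and (b).

Otherwise every class is invariant under the full group $G$ of rotations preserving the axis as a line. Choose a class with heights $\pm t_0$. Its harmonic components are $P_d(t_0)P_d(t)$ for even $d$. If $t_0^2\ne1/3$, the case $d=2$ determines $t^2$ and gives a nonradial gradient when $0<t^2<1$.

If $t_0^2=1/3$, we may use $d=4$ and $d=6$. For $0<t^2<1$, the derivative $P_4'$ vanishes only at $t^2=3/7$, where $P_6'$ does not. So again there is a nonradial gradient. Suppose points of the same color had heights with $t^2\ne t'^2$. Equality of $P_4$ gives $t^2+t'^2=6/7$. The squared norm of its tangential gradient is proportional to $t^2(1-t^2)(t^2-3/7)^2$, and equality of this quantity then gives $t^2+t'^2=1$, a contradiction.

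This proves (a) and (b). By (a), the two copies of each class lie in the same $G$-orbit. Both carry its invariant measure, so $\mu^1=\mu^2$. Theorem~\ref{thm:rigid} is proved. \qed

\subsection{Universality}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose all scalar features agree on $(\mu^1,x)$ and $(\mu^2,x')$. Translate both inputs so that the measures have mean zero. Integrals of scalar features are scalar features, so Theorem~\ref{thm:rigid} applies, and part (a) shows that the inputs are related by a rigid motion. Part (b), applied to two copies of one measure, gives spanning. Lemma~\ref{lem:approx} with $K=\D_R$ proves the first statement.

For the second, enlarge the given compact set of clouds so that it is invariant under permutations. By equivariance, the $j$-th output of the target depends only on $(\mu_X,x_j)$. The map $(X,j)\mapsto(\mu_X,x_j)$ is continuous on a compact space, so it is a quotient map onto a compact subset $K$ of some $\D_R$. The target descends to a continuous equivariant function on $K$, and Lemma~\ref{lem:approx} applies.
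\end{proof}

\end{document}
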